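# Fighting Bandits One Arm at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the adversarial multi-armed bandit problem has an optimal *index policy*. Each arm computes a number from its own observations, its own random bits and the round counter, and the largest number is played. We prove two main results. First, one parameter-free index has regret at most $13\sqrt{TN}$ against any adversary, and logarithmic regret on stochastic losses. It follows the perturbed leader after filling in every missing loss with a faded copy of the arm's last observation, and it never computes or simulates a sampling probability. The same method gives an index policy for every perturbation with bounded hazard rate. Second, the round counter is necessary: every randomized index that, like the Gittins index, sees only the arm's observed losses has regret $\Omega(T/\log^4T)$.

## 1 Introduction

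The theory of the stochastic *multi-armed bandit* (MAB) is largely a theory of *index policies*. Gittins (1979) showed that the discounted Bayesian problem is solved by scoring each arm in isolation and playing the best score. UCB (Auer et al., 2002a), MOSS (Audibert and Bubeck, 2009) and Thompson sampling (Thompson, 1933) have the same form. Their arms interact only through one comparison per round.

Algorithms for the *adversarial* problem look different. EXP3 (Auer et al., 2002b), the minimax algorithm INF (Audibert and Bubeck, 2009) and Tsallis-INF (Zimmert and Seldin, 2021) divide each observed loss by the probability of having observed it. That probability depends on the records of all $N$ arms. Zimmert and Marinov (2024) avoid the division, but they maintain the probability vector explicitly and pass each observed loss to every arm. The arms can be decoupled by learning only in publicly designated exploration rounds, but the resulting bounds are of order $T^{2/3}$ (Dani and Hayes, 2006).

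*Follow the Perturbed Leader* (FTPL; Kalai and Vempala, 2005) comes closest to an index policy, since it plays

$$\arg\max_i\;\{\eta Z_i-\hat L_i\}$$

for independent noise $Z_i$ and cumulative loss estimates $\hat L_i$. Abernethy, Lee and Tewari (2015) proved that it has $O(\sqrt T)$ bandit regret whenever the noise has a bounded hazard rate. Honda et al. (2023) and Lee et al. (2024) showed that Fréchet-type noise gives the minimax rate $O(\sqrt{TN})$, together with logarithmic stochastic regret. The estimates $\hat L_i$, however, still require the sampling probabilities, which generally have no closed form. The standard remedy is Geometric Resampling (Neu and Bartók, 2016), which reruns the competition among the arms until the same arm wins again. Chen et al. (2025) made this step faster, but it still uses the scores of the other arms.

In this paper we remove the step altogether. Let the $Z_{t,i}$ be independent with $\mathbb P(Z>z)=z^{-2}$ for $z\ge1$. In round $t$, play the arm with the largest value of

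$$I_{t,i}=3\sqrt t\,Z_{t,i}-\sum_{\tau\le t}\hat\ell_{\tau,i},\qquad \hat\ell_{\tau,i}=\ell_{s,i}\Big(1+\frac{\tau-s}{2\sqrt s\,Z_{s,i}}\Big)^{-3}.\tag{1}$$

Here $s$ is the last round before $\tau$ in which arm $i$ was played, and $\hat\ell_{\tau,i}=0$ if there is none. Our results are as follows.

1. The index (1) has regret at most $13\sqrt{TN}$ for all $T$ and $N$, and it knows neither. On stochastic losses with a unique best arm its regret is $O(\sum_i\log T/\Delta_i+N/\Delta_{\min})$. We know of no earlier index policy with $\tilde O(\sqrt T)$ adversarial regret.
2. Every noise distribution with bounded hazard rate gives an index policy that matches the bound of Abernethy et al. (2015) up to an additive $N$. The method also gives high-probability bounds, and it removes resampling from FTPL for combinatorial semi-bandits.
3. No index policy without access to round numbers has regret $O(T^{1-c})$ for any $c>0$, however it is randomized.

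Reusing the last observation is an old idea. The closest precedent is the "counting asleep times" estimator of Neu and Valko (2014), which holds a loss while its action is unavailable. There the waiting times come from an i.i.d. process outside the learner's control. The stochastic average gradient method (Le Roux et al., 2012) likewise keeps stale gradients under a fixed sampling law, and Wei and Luo (2018) use the last observation inside an importance-weighted estimate. Our waiting times are generated by the learner's own changing probabilities, which the adversary can steer. The new ingredient is a rate of fading, derived from the noise distribution, that forces the resulting bias to be optimistic. It serves the same purpose as implicit exploration (Kocák et al., 2014).

## 2 Index Policies for the Multi-Armed Bandit

In round $t$ the adversary selects $\ell_t\in[0,1]^N$, where $N\ge2$. The learner plays an arm $i_t$ and sees only $\ell_{t,i_t}$. We write

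$$\mathrm{Regret}_T=\max_k\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,k}),\qquad R_T=\max_k\,\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,k}).$$

For a loss sequence fixed in advance, $R_T=\mathbb E\,\mathrm{Regret}_T$. Our lower bound uses such sequences. Our upper bounds allow $\ell_t$ to depend on everything that happened before round $t$.

Let $\mathcal F_t$ be generated by that past together with $\ell_t$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $p_{t,i}=\mathbb P(i_t=i\mid\mathcal F_t)$. In proofs we let the game continue beyond round $T$. Sums over $t$ run from $1$ to $T$.

**Definition 2.1 (Index policy).** Give the arms independent random seeds $\omega_1,\dots,\omega_N$. An *index* for arm $i$ is a real function of the round $t$, the seed $\omega_i$, and the arm's own record $\{(s,\ell_{s,i}):s<t,\ i_s=i\}$. An *index policy* plays the arm with the largest index, with ties going to the smallest label.

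In particular, an arm never learns the losses or indices of the other arms, or which of them was played.

### 2.1 The Algorithmic Template

Framework 1 has three parameters:

- a distribution $\mathcal D$ with density $f$, distribution function $F$ and finite mean $\mu$;
- scales $0=\eta_0<\eta_1\le\eta_2\le\cdots$;
- a *fading function* $\varphi_s(z,a)\in[0,1]$, nonincreasing in the age $a$, with $\varphi_s(z,0)=1$.

> **Framework 1: FTPL with fading observations.**
> Set $\hat L_0=0$. In round $t=1,2,\dots$, each arm $i$ does the following.
>
> **Imputation:** If $i$ was last played in round $s<t$, set $\hat\ell_{t,i}=\ell_{s,i}\,\varphi_s(Z_{s,i},t-s)$. If it has never been played, set $\hat\ell_{t,i}=0$.
>
> **Update:** $\hat L_{t,i}=\hat L_{t-1,i}+\hat\ell_{t,i}$.
>
> **Index:** Draw $Z_{t,i}\sim\mathcal D$ and report $\eta_tZ_{t,i}-\hat L_{t,i}$.
>
> The arm with the largest index is played and observes its loss.

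This is an index policy. The vector $\hat\ell_t$ lies in $[0,1]^N$, and it is known *before* round $t$ is played.

**Lemma 2.2.** *For every arm $k$, the expected regret of Framework 1 against $k$ is at most*

$$\underbrace{\mathbb E\sum_t(\eta_t-\eta_{t-1})(Z_{t,i_t}-\mu)}_{\text{overestimation penalty}}+\underbrace{\mathbb E\sum_t(\ell_{t,i_t}-\hat\ell_{t,i_t})}_{\text{staleness penalty}}+\underbrace{\mathbb E\sum_t(\hat\ell_{t,k}-\ell_{t,k})}_{\text{pessimism penalty}}.$$

*Proof.* We use the be-the-leader argument of Kalai and Vempala (2005). Let $\tilde\Phi_t=\mathbb E_Z\max_i\{\eta_t(Z_i-\mu)-\hat L_{t,i}\}$, where the expectation is over fresh noise only. Since $i_t$ attains the maximum when $Z=Z_t$,

$$\tilde\Phi_t=\mathbb E_t\big[\eta_t(Z_{t,i_t}-\mu)-\hat L_{t,i_t}\big],\qquad \tilde\Phi_{t-1}\ge\mathbb E_t\big[\eta_{t-1}(Z_{t,i_t}-\mu)-\hat L_{t-1,i_t}\big].$$

Subtract, sum over $t$, and use $\tilde\Phi_0=0$ and $\tilde\Phi_T\ge-\hat L_{T,k}$. This gives

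$$\sum_t\langle p_t,\hat\ell_t\rangle-\hat L_{T,k}\le\sum_t(\eta_t-\eta_{t-1})\,\mathbb E_t[Z_{t,i_t}-\mu].\tag{2}$$

We have $\mathbb E_t\hat\ell_{t,i_t}=\langle p_t,\hat\ell_t\rangle$. So the expected regret equals the expectation of the left side of (2) plus the last two penalties. ∎

### 2.2 Consistent Fading

An arm played with constant probability $p$ holds each observation for $1/p$ rounds on average. Waiting therefore supplies the importance weight. The danger is that $p$ may fall during the wait, so that a loss is counted too many times. We require observations to fade at least as fast as the probability can fall.

**Definition 2.3 (Consistent fading).** Let

$$q_{t,i}(a)=\mathbb E_t\big[\mathbf 1\{i_t=i\}\,\varphi_t(Z_{t,i},a)\big].$$

The fading function is *consistent* if $q_{t,i}(a)\le p_{t+a,i}$ almost surely for all $t,i,a$. An *envelope* for $(t,i)$ is a nonincreasing $\mathcal F_t$-measurable sequence $u$ with $q_{t,i}(a)\le u(a)\le p_{t+a,i}$ almost surely for all $a\ge0$.

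Every envelope has $u(0)=p_{t,i}$. Under consistency, $q_{t,i}$ is itself an envelope.

For a nonincreasing sequence $u$ in $[0,1]$, define its survival function and its *divergence* by

$$S_u(a)=\prod_{b=1}^a(1-u(b)),\qquad D(u)=\sum_{a\ge1}\big(u(a-1)-u(a)\big)S_u(a-1).$$

The terms $u(a)S_u(a-1)=S_u(a-1)-S_u(a)$ telescope, so

$$\sum_{a\ge1}u(a)S_u(a-1)\le1,\qquad\text{and hence}\qquad\sum_{a\ge0}u(a)S_u(a)\le1+D(u).\tag{3}$$

If $u(a-1)-u(a)\le\kappa\,u(a-1)$ for all $a\ge1$, the first inequality in (3) also gives

$$D(u)\le\kappa\sum_{a\ge0}u(a)S_u(a)\le\kappa\,(1+u(0)).\tag{4}$$

Both of the next two sections rest on the following bound.

**Theorem 2.4.** *Suppose the fading function is consistent. Then for all arms $i$ and $k$:*

*(a)* $\ \mathbb E\sum_t(\hat\ell_{t,k}-\ell_{t,k})\le0$.

*(b)* $\ \mathbb E\sum_t\mathbf 1\{i_t=i\}(\ell_{t,i}-\hat\ell_{t,i})\le1+\mathbb E\sum_tD(q_{t,i})$.

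*(c)* $\ \mathbb E\sum_t\mathbf 1\{i_t\ne k\}(\hat\ell_{t,k}-\ell_{t,k})\le\mathbb E\sum_tD(u_t)$, *for any envelopes $u_t$ for $(t,k)$.*

*Proof.* Let $W_{t,i}=\min\{a\ge1:i_{t+a}=i\}$, which may be infinite. For any envelope $u$ for $(t,i)$,

$$\mathbb P(W_{t,i}>a\mid\mathcal F_{t+a})=\mathbf 1\{W_{t,i}\ge a\}(1-p_{t+a,i})\le\mathbf 1\{W_{t,i}\ge a\}(1-u(a)).$$

By induction on $a$,

$$\mathbb P(W_{t,i}>a\mid\mathcal F_{t+1})\le S_u(a).\tag{5}$$

The right side is $\mathcal F_t$-measurable, while $\mathcal F_{t+1}$ contains $Z_t$ and $i_t$. In each part we condition first on $\mathcal F_{t+1}$ and then on $\mathcal F_t$.

(a) Group the imputed losses by the observation that produced them:

$$\sum_t\hat\ell_{t,k}\le\sum_t\ell_{t,k}\,\mathbf 1\{i_t=k\}\sum_{a\ge1}\varphi_t(Z_{t,k},a)\,\mathbf 1\{W_{t,k}\ge a\}.$$

Put $q=q_{t,k}$. By (5), the $t$-th term has conditional mean at most $\ell_{t,k}\sum_{a\ge1}q(a)S_q(a-1)$. By (3), this is at most $\ell_{t,k}$.

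(b) Pair the true loss at each pull of $i$ with the imputed loss at its next pull. Only the last pull is unpaired, so

$$\sum_t\mathbf 1\{i_t=i\}(\ell_{t,i}-\hat\ell_{t,i})\le1+\sum_{t:\ i_t=i,\ t+W_{t,i}\le T}\big(1-\varphi_t(Z_{t,i},W_{t,i})\big).\tag{6}$$

Write $1-\varphi_t(z,W)=\sum_{a\ge1}\big(\varphi_t(z,a-1)-\varphi_t(z,a)\big)\mathbf 1\{W\ge a\}$. The summands are nonnegative, so we may drop the restriction $t+W_{t,i}\le T$. By (5), round $t$ then contributes at most $D(q_{t,i})$ in conditional mean.

(c) Group $\sum_t\mathbf 1\{i_t\ne k\}\hat\ell_{t,k}$ as in (a), now with $\mathbf 1\{W_{t,k}>a\}$. By (5) and (3), the $t$-th term has conditional mean at most

$$\ell_{t,k}\sum_{a\ge1}u_t(a)S_{u_t}(a)\le\ell_{t,k}\big(1-p_{t,k}+D(u_t)\big).$$

Subtract $\mathbb E_t[\mathbf 1\{i_t\ne k\}\ell_{t,k}]=\ell_{t,k}(1-p_{t,k})$. ∎

## 3 A Minimax Index Policy via Pareto Smoothing

A single rate of fading will give the EXP3 bound $O(\sqrt{TN\log N})$ in Section 4. To remove the logarithm, we let the rate depend on how strong the arm's competitors are. An arm cannot see its competitors, but it does know the size of its own winning perturbation, and this turns out to be enough.

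Let $f(z)=2z^{-3}$ on $[1,\infty)$, and set

$$\eta_t=3\sqrt t,\qquad\varepsilon_t=\frac1{2\sqrt t},\qquad\varphi_t(z,a)=\frac{f(z+a\varepsilon_t)}{f(z)}.$$

With these choices Framework 1 is the index policy (1).

**Theorem 3.1.** *For every $N\ge2$, every $T$ and every adversary, the index policy (1) satisfies*

$$R_T\le13\sqrt{TN}.$$

*Suppose in addition that the loss vectors are i.i.d. with a unique best arm $k$. Let $\Delta_i=\mathbb E[\ell_{t,i}-\ell_{t,k}]$ and $\Delta_{\min}=\min_{i\ne k}\Delta_i$. Then, for a universal constant $C$,*

$$R_T\le C\Big(\sum_{i\ne k}\frac{\log T}{\Delta_i}+\frac N{\Delta_{\min}}\Big).$$

The first bound matches the $\Omega(\sqrt{TN})$ lower bound that holds for all algorithms when $T\ge N$ (Auer et al., 2002b). The logarithmic term has the order of the lower bound of Lai and Robbins (1985). The policy stores four numbers per arm and uses $O(N)$ arithmetic operations in every round.

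### 3.1 Adversarial Losses

Put $x_t=-\hat L_t/\eta_t$. The probability that arm $i$ wins round $t$, given $Z_{t,i}=z$, is

$$G_{t,i}(z)=\prod_{j\ne i}F(z+x_{t,i}-x_{t,j}).$$

Because $\varphi_t$ is a likelihood ratio,

$$q_{t,i}(a)=\int_1^\infty f(z+a\varepsilon_t)\,G_{t,i}(z)\,dz.\tag{7}$$

**Lemma 3.2.** *The fading function is consistent, and $u_{t,i}(a)=\int_1^\infty f(z)\,G_{t,i}(z-a\varepsilon_t)\,dz$ is an envelope for $(t,i)$.*

*Proof.* Restricting this integral to $z\ge1+a\varepsilon_t$ gives (7). Hence $q_{t,i}\le u_{t,i}$.

Fix $j\ne i$ and let $\Lambda=\hat L_{t,j}-\hat L_{t,i}$. Imputed losses lie in $[0,1]$, so $\Lambda\le t$, and this difference falls by at most $a$ in the next $a$ rounds. Therefore $x_{\cdot,i}-x_{\cdot,j}$ falls by at most

$$\frac{\Lambda}{3\sqrt t}-\frac{\Lambda-a}{3\sqrt{t+a}}\le\frac t3\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+a}}\Big)+\frac a{3\sqrt t}\le\frac a{6\sqrt t}+\frac a{3\sqrt t}=a\varepsilon_t.$$

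So $G_{t+a,i}(z)\ge G_{t,i}(z-a\varepsilon_t)$, which gives $p_{t+a,i}\ge u_{t,i}(a)$. ∎

The next estimate adapts the rank and gap bounds of Honda et al. (2023) and Lee et al. (2024).

**Lemma 3.3.** *Let $r$ be the rank of arm $i$ when the coordinates of $x_t$ are sorted in decreasing order, with ties broken arbitrarily. Let $d=\max_jx_{t,j}-x_{t,i}$. Then*

$$D(q_{t,i})\le3\varepsilon_t\,(1+p_{t,i})\min\Big\{\frac1{\sqrt{r+1}},\ \frac1{1+d}\Big\}.$$

*Proof.* For $b\ge0$ let $Q(b)=\int_1^\infty f(z+b)G_{t,i}(z)\,dz$. Let $\nu$ be the probability measure with density proportional to this integrand. Then

$$-Q'(b)/Q(b)=3\,\mathbb E_\nu[1/(z+b)]\le3\,\mathbb E_\nu[1/z].$$

Since $\nu$ is supported on $z\ge1+d$, we have $\mathbb E_\nu[1/z]\le1/(1+d)$.

For the rank bound, let $\nu_0$ be the law of the maximum of $r$ independent draws from $\mathcal D$. Its density is $rfF^{r-1}$, so

$$\frac{d\nu}{d\nu_0}(z)\propto\Big(\frac z{z+b}\Big)^3\,\frac{G_{t,i}(z)}{F(z)^{r-1}}.$$

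Each of the $r-1$ arms ranked above $i$ contributes a factor $F(z-c)/F(z)$ with $c\ge0$. This factor is nondecreasing on $(1,\infty)$, because $f/F$ decreases there. All the other factors are nondecreasing too. Hence $\nu$ stochastically dominates $\nu_0$, and

$$\mathbb E_\nu[1/z]\le\mathbb E_{\nu_0}[1/z]\le\big(\mathbb E_{\nu_0}[z^{-2}]\big)^{1/2}=(r+1)^{-1/2}.$$

The equality holds because under $\nu_0$ the variable $z^{-2}$ is the minimum of $r$ independent uniforms.

Finally, $q_{t,i}(a)=Q(a\varepsilon_t)$. Integrating the bound on $-Q'/Q$ gives $q_{t,i}(a)\ge e^{-\kappa}q_{t,i}(a-1)$, where $\kappa$ is $3\varepsilon_t$ times the stated minimum. Apply (4). ∎

*Proof of the first bound in Theorem 3.1.* Summing Lemma 3.3 over the arms,

$$\sum_iD(q_{t,i})\le3\varepsilon_t\Big(1+\sum_{r=1}^N\frac1{\sqrt{r+1}}\Big)\le3\varepsilon_t\big(2\sqrt{N+1}-1\big)\le3\sqrt{N/t}.\tag{8}$$

By Theorem 2.4, the **staleness penalty** is at most $N+6\sqrt{TN}$ and the **pessimism penalty** is at most $0$. Also,

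$$\mathbb E\max_iZ_i\le\sqrt N+\int_{\sqrt N}^\infty Nz^{-2}\,dz=2\sqrt N,\tag{9}$$

so the **overestimation penalty** is at most $2\eta_T\sqrt N=6\sqrt{TN}$. Lemma 2.2 gives $R_T\le12\sqrt{TN}+N$, which proves the claim when $N\le T$. When $N>T$, use $R_T\le T$. ∎

### 3.2 Stochastic Losses

We use the self-bounding method of Wei and Luo (2018) and Zimmert and Seldin (2021), with a case distinction like that of Honda et al. (2023). Part (c) of Theorem 2.4 lets us bound the best arm's contribution in terms of the other arms.

*Proof of the second bound in Theorem 3.1.* The staleness and pessimism penalties add up to

$$\sum_{i\ne k}\mathbb E\sum_t\mathbf 1\{i_t=i\}(\ell_{t,i}-\hat\ell_{t,i})+\mathbb E\sum_t\mathbf 1\{i_t\ne k\}(\hat\ell_{t,k}-\ell_{t,k}).$$

By Lemma 2.2 and Theorem 2.4, $R_T\le N+\mathbb E\sum_tB_t$, where

$$B_t=(\eta_t-\eta_{t-1})\,\mathbb E_t[Z_{t,i_t}-Z_{t,k}]+\sum_{i\ne k}D(q_{t,i})+D(u_t)$$

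and $u_t$ is any envelope for $(t,k)$. Note that $\eta_t-\eta_{t-1}\le3/\sqrt t$.

Fix $t$. Put $d_i=x_{t,k}-x_{t,i}$ and $\sigma=\sum_{i\ne k}(2+\max\{d_i,0\})^{-2}$.

*Case 1: $\sigma>1/16$.* Take $u_t=q_{t,k}$. By (8) and (9), $B_t\le9\sqrt{N/t}$. Arm $k$ loses whenever $Z_k\le2$ and some other $Z_i$ exceeds $2+d_i$. Hence

$$1-p_{t,k}\ge\tfrac34(1-e^{-\sigma})\ge\tfrac1{25}.$$

*Case 2: $\sigma\le1/16$.* Now $d_i\ge2$ for all $i\ne k$, and $\sum_{i\ne k}d_i^{-2}\le4\sigma\le1/4$. Arm $i\ne k$ wins if $Z_i>2+d_i$ and $Z_j\le2+d_j$ for all $j\ne i$. Hence

$$p_{t,i}\ge\tfrac34\cdot\tfrac{15}{16}\,(2+d_i)^{-2}\ge\frac1{6d_i^2}.\tag{10}$$

Put $H=t^{-1/2}\sum_{i\ne k}1/d_i$. We bound the three terms of $B_t$ in turn.

Arm $i\ne k$ can win only if $Z_i\ge d_i$, and $\mathbb E[Z_i\mathbf 1\{Z_i\ge d_i\}]=2/d_i$. So the first term is at most $6H$. By Lemma 3.3, the second is at most $3H$.

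For the third, take the envelope of Lemma 3.2:

$$u_t(a)=\mathbb P_Z\big(Z_i<Z_k+d_i-a\varepsilon_t\ \text{ for all }i\ne k\big).$$

For $1\le a\le n:=\lfloor2\sqrt t\rfloor$ we have $Z_k-a\varepsilon_t\ge0$. Union bounds then give

$$u_t(a)\ge1-\sum_{i\ne k}d_i^{-2}\ge\tfrac34,\qquad u_t(a-1)-u_t(a)\le\varepsilon_t\sum_{i\ne k}f(d_i)\le H/4.$$

The terms of $D(u_t)$ with $a\le n$ therefore sum to at most $\frac H4\sum_{a\ge1}4^{1-a}=H/3$. The remaining terms sum to at most $S_{u_t}(n)\le4^{-\sqrt t}$. Using (10),

$$B_t\le10H+4^{-\sqrt t}\le25\sum_{i\ne k}\sqrt{p_{t,i}/t}+4^{-\sqrt t}.$$

*Combining the cases.* For i.i.d. losses, $R_T=\mathbb E\sum_t\langle\Delta,p_t\rangle$. Writing $R_T=2R_T-R_T$ gives

$$R_T\le2N+\mathbb E\sum_t\big(2B_t-\langle\Delta,p_t\rangle\big).$$

Since $50\sqrt{p/t}-\Delta_ip\le625/(\Delta_it)$, the two cases yield

$$R_T\le2N+\sum_{t=1}^T\bigg[\sum_{i\ne k}\frac{625}{\Delta_it}+2\cdot4^{-\sqrt t}+\Big(18\sqrt{N/t}-\frac{\Delta_{\min}}{25}\Big)_+\bigg].$$

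The middle term is summable. The last term vanishes for $t>450^2N/\Delta_{\min}^2$, so it sums to $O(N/\Delta_{\min})$. ∎

## 4 Near-Optimal Index Policies via the Hazard Rate

Suppose that $F<1$ everywhere and that the hazard rate $f/(1-F)$ is at most $h$. Abernethy et al. (2015) proved that FTPL with exact importance weights then has regret at most $\eta\,\mathbb E[\max_iZ_i-\mu]+hNT/\eta$. (We have centered the noise, which does not change the algorithm.) Their key property, *differential consistency*, limits how fast a sampling probability can fall. The same limit tells us how fast to fade.

**Theorem 4.1.** *Framework 1 with $\eta_t=\eta$ and $\varphi_s(z,a)=e^{-ha/\eta}$ satisfies*

$$R_T\le\underbrace{\eta\,\mathbb E\big[\max_iZ_i-\mu\big]}_{\text{overestimation penalty}}+\underbrace{\frac{hNT}\eta+N}_{\text{staleness penalty}}.$$

*Proof.* The hazard bound gives $1-F(z+b)\ge e^{-hb}(1-F(z))$ for $b\ge0$. We have $p_{t,i}=\mathbb E_Z[1-F(\Theta_{t,i})]$, where

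$$\Theta_{t,i}=\max_{j\ne i}\big\{Z_j+(\hat L_{t,i}-\hat L_{t,j})/\eta\big\}.$$

For fixed $Z$, the threshold $\Theta_{t,i}$ rises by at most $1/\eta$ per round. Hence

$$p_{t+a,i}\ge e^{-ha/\eta}\,p_{t,i}.\tag{11}$$

So the fading is consistent, and the pessimism penalty is at most $0$. In (6), each summand is at most $hW_{t,i}/\eta$, and the completed waits of one arm sum to at most $T$. This bounds the staleness penalty. Only round $1$ contributes to the overestimation penalty. ∎

Thus the Gumbel, Fréchet, Weibull, Pareto and Gamma perturbations tabulated by Abernethy et al. (2015), with their parameter choices, all give index policies with regret $O(\sqrt{TN\log N})$.

Fading about three times as fast controls the realized regret, even against an adaptive adversary.

**Theorem 4.2.** *Use standard exponential noise, $\eta_t=\eta>2$, and $\varphi_s(z,a)=\rho^a$ with $\rho=(1-2/\eta)e^{-1/\eta}$. With probability at least $1-\delta$,*

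$$\mathrm{Regret}_T\le\eta\log\frac{2N^2}\delta+\frac{3NT}\eta+N+\sqrt{\frac T2\log\frac2\delta}.$$

*A suitable $\eta$ gives $\mathrm{Regret}_T=O(\sqrt{TN\log(N/\delta)})$.*

Geometric Resampling was invented for *combinatorial semi-bandits*. There the learner picks $V_t$ from a set $\mathcal K\subseteq\{0,1\}^N$ of vectors with at most $m$ ones, pays $\langle V_t,\ell_t\rangle$, and sees the selected coordinates. Fading attains the regret order of Neu and Bartók (2016) with exactly one linear optimization per round.

**Corollary 4.3.** *Impute each coordinate with $\varphi_s(z,a)=e^{-ma/\eta}$, and play $\arg\max_{v\in\mathcal K}\langle v,\eta Z_t-\hat L_t\rangle$ with standard exponential noise. For $\eta=\sqrt{TN/\log(eN/m)}$, the expected regret against every $v\in\mathcal K$ is at most $2m\sqrt{TN\log(eN/m)}+N$.*

Both results are proved in the appendix.

## 5 An Index Needs a Clock

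Call an index policy *clock-free* if the index of an arm depends only on the seed and on the list of losses observed from that arm, without round numbers. The index may depend on $i$, $N$ and $T$, and we even allow the arms to share a seed. The Gittins index and MOSS are clock-free. So are variants that discount old pulls or draw new noise after each pull.

**Theorem 5.1.** *There are constants $c,T_0>0$ such that, for all $N\ge2$ and $T\ge T_0$, every clock-free index policy has expected regret at least $cT/\log^4T$ on some fixed loss sequence.*

The idea is to let one arm improve in small steps. Low regret forces each step to halve, with good probability, the number of remaining pulls of a bad arm. After $O(\log T)$ steps none remain, and the bad arm can become the best one unnoticed.

*Proof.* Call the first arm $A$, and give the other arms a common loss in every round. Given the seed, their largest index is a function of the list of losses they have jointly observed. They therefore act as one clock-free arm $B$, with ties going to $A$.

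**The order of play.** As in Weber (1992), we use running minima. Fix the lists of losses that the two arms see at their successive pulls. Let $\alpha(n)$ be the smallest index that $A$ holds before its $n$-th pull, with $\alpha(0)=\infty$. Define $\beta(n)$ likewise for $B$. Then

$$\text{pull }n'\text{ of }B\text{ precedes pull }n\text{ of }A\iff\beta(n')>\alpha(n).\tag{12}$$

Indeed, if $\beta(n')>\alpha(n)$, then $A$ cannot move past the value $\alpha(n)$ until $B$ has been pulled $n'$ times. Otherwise $B$ cannot move past $\beta(n')$ until $A$ has been pulled $n$ times.

**The environments.** Set

$$\lambda=\tfrac1{50},\quad K=\lceil2\log_2(T+1)\rceil,\quad m=\frac{\lambda T}K,\quad r=\lfloor\lambda m\rfloor,\quad w=\Big\lfloor\frac{\lambda m}K\Big\rfloor,\quad\epsilon=\frac1{4K},\quad\epsilon'=\frac{\lambda\epsilon w}T.$$

Let $n_*=\lceil T/2\rceil$, and take $T$ large enough that $w\ge1$. Then $R:=\lambda\epsilon'r=\Theta(T/\log^4T)$. Suppose, for a contradiction, that the expected regret is at most $R$ on every fixed sequence.

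After each round, toss a coin with heads probability $1/m$. Let $c_j=3/4-j\epsilon$. The *current level* is $c_j$, where $j$ is the number of heads so far, capped at $K$. Consider the following random loss sequences, with $1\le j\le K$.

- **Flat:** $A$ has the current level and $B$ has loss $1$.
- **Trap:** As Flat, except that $B$ has loss $0$ after the $K$-th head.
- **Drop$_j$:** $A$ has the current level. $B$ has the current level plus $\epsilon'$ until the $j$-th head, and $c_j+\epsilon/2$ afterwards.
- **Stay$_j$:** As Drop$_j$, except that $A$ keeps the loss $c_{j-1}=c_j+\epsilon$ after the $j$-th head.

Each is a mixture of fixed sequences, so in each the expected regret against either arm is at most $R$.

We couple all the runs through one seed and two independent stacks of coins. After a pull of an arm, we use the next coin in that arm's stack. In each run the coins are still i.i.d. and independent of the seed, so the law of the run is unchanged.

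Let $n_j$ be the position of the $j$-th head in the stack of $A$, with $n_0=0$. The *ideal list* of $A$ shows $c_{j-1}$ at pulls $n_{j-1}+1,\dots,n_j$, and $c_K$ after pull $n_K$. From now on:

- $\alpha$ refers to the ideal list;
- $\alpha_j$ refers to the list that follows it up to pull $n_{j-1}$ and then stays at $c_{j-1}$;
- $\beta$ refers to the all-ones list for $B$.

Define

$$Y(n)=\#\{1\le n'\le T:\beta(n')>\alpha(n)\},$$

and define $Y_j$ in the same way from $\alpha_j$. These are nondecreasing functions with values in $\{0,\dots,T\}$, and $Y_j(n)=Y(n)$ for $n\le n_j$. Finally, put $V_j=(Y(n_*)-Y(n_j))_+$, so that $T\ge V_0\ge\dots\ge V_K$.

Call a run of Flat or Drop$_j$ *clean* if $B$ is pulled at most $r$ times and the first $r$ coins of its stack are tails. In these environments $B$ is worse than $A$ by at least $\epsilon'$ in every round. So a run fails to be clean with probability at most $R/(\epsilon'r)+r/m\le2\lambda$. In a clean run, $A$ sees the ideal list and is pulled at least $n_*$ times.

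**Step 1: $\mathbb P(V_K=0)\le10\lambda$.** Suppose that Flat is clean and $V_K=0$. By (12), every pull of $B$ before pull $n_*$ of $A$ occurs before the $K$-th head. Trap then agrees with Flat until $A$ has been pulled $n_*$ times, so the learner loses at least $T/4$ in Trap.

The expected total loss of $B$ in Trap is at most $Km=\lambda T$. Hence the learner's expected loss there is at most $\lambda T+R\le2\lambda T$. By Markov's inequality, the event above has probability at most $8\lambda$. Add $2\lambda$ for the event that Flat is not clean.

**Step 2: $Y(n_*)\le Y_j(n_j+w)$ with probability at least $1-10\lambda$.** Let $M$ be the number of pulls of $A$ after the $j$-th head in Stay$_j$. The regret against $B$ there is at least $\epsilon M/2-\epsilon'T$. Therefore

$$\mathbb P(M\ge w)\le\frac{2(R+\epsilon'T)}{\epsilon w}\le4\lambda.$$

Also $\mathbb P(n_j>T/4)\le4Km/T=4\lambda$. So with probability at least $1-10\lambda$, Drop$_j$ is clean, $n_j\le T/4$ and $M<w$. We work on this event.

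The two runs agree until the $j$-th head, which directly follows pull $n_j$ of $A$. After that, $B$ sees the same constant in both runs. So its observations in the two runs are prefixes of one list, whose running minimum we call $\beta'$.

In Drop$_j$, pull $n_*$ of $A$ precedes pull $r+1$ of $B$. In Stay$_j$, arm $A$ is pulled fewer than $n_j+w$ times in all, so $B$ is pulled more than $3T/4-w>r$ times. By (12),

$$\alpha(n_*)\ge\beta'(r+1)>\alpha_j(n_j+w),$$

which gives the claim.

**Step 3: $Y_j(n_j+w)-Y(n_j)\le Y(n_j)-Y(n_{j-1})$ with probability at least $1-\lambda$.** Condition on the seed and on $n_1,\dots,n_{j-1}$. This fixes the nondecreasing function

$$g(x)=Y_j(n_{j-1}+x)-Y_j(n_{j-1})\in\{0,\dots,T\}.$$

The claim fails exactly when $X=n_j-n_{j-1}$ satisfies $g(X+w)>2g(X)$. At any such point, $1+g$ at least doubles over the next $w$ positions. Each residue class modulo $w$ therefore contains at most $\log_2(T+1)\le K$ such points. The variable $X$ is geometric and takes each value with probability at most $1/m$. So the failure probability is at most $wK/m\le\lambda$.

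**Conclusion.** For each $j$, with probability at least $1-21\lambda>1/2$, we have $V_K\ge1$ and the events of Steps 2 and 3 both hold. In that case

$$1\le V_j\le Y(n_j)-Y(n_{j-1})=V_{j-1}-V_j.$$

So the expected number of $j$ with $V_{j-1}\ge2V_j\ge2$ exceeds $K/2>\log_2T$. But a nonincreasing sequence with $V_0\le T$ has at most $\log_2T$ such steps. This is a contradiction. ∎

Theorems 3.1 and 5.1 leave one intermediate class open: indices that record the round of each pull but stay constant between pulls. We do not know whether these can achieve $O(\sqrt{TN})$ regret.

## A Proof of the High-Probability Bound (Theorem 4.2)

As in Neu (2015), the optimistic bias pays for the variance in an exponential supermartingale.

Fix $k$. Write $y_t=\hat\ell_{t,k}$ and $\chi_t=\mathbf 1\{i_t=k\}$. Put $\gamma=1/\eta$, $\theta=1-2\gamma$ and $w_t=\theta p_{t,k}+\gamma$. Inequality (11) used only that imputed losses lie in $[0,1]$, so it holds here with $h=1$ and gives $w_{t+1}\ge e^{-\gamma}w_t$. Since $y_{t+1}=\theta e^{-\gamma}\big(y_t+\chi_t(\ell_{t,k}-y_t)\big)$,

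$$\xi_t:=y_t-\ell_{t,k}+\frac{y_{t+1}}{w_{t+1}}-\frac{y_t}{w_t}\le y_t-\ell_{t,k}-\frac{2\gamma y_t}{w_t}+J_t,\qquad J_t:=\frac{\theta\chi_t(\ell_{t,k}-y_t)}{w_t}.$$

We have

$$|\gamma J_t|\le1,\qquad\mathbb E_tJ_t=\Big(1-\frac\gamma{w_t}\Big)(\ell_{t,k}-y_t),\qquad\mathbb E_tJ_t^2\le\frac{\ell_{t,k}+y_t}{w_t}.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\mathbb E_te^{\gamma\xi_t}\le\frac{\gamma^2}{w_t}\big(-2y_t-(\ell_{t,k}-y_t)+(\ell_{t,k}+y_t)\big)=0.$$

Since $y_1=0$, we have $\sum_t(y_t-\ell_{t,k})\le\sum_t\xi_t$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\hat L_{T,k}-\sum_t\ell_{t,k}\le\eta\log(2N/\delta)\quad\text{for all }k.$$

Three more bounds complete the regret.

- By (6) and $1-\rho^a\le3\gamma a$, we have $\sum_t(\ell_{t,i_t}-\hat\ell_{t,i_t})\le N+3NT/\eta$.
- By the Hoeffding–Azuma inequality, $\sum_t(\hat\ell_{t,i_t}-\langle p_t,\hat\ell_t\rangle)\le\sqrt{(T/2)\log(2/\delta)}$ with probability at least $1-\delta/2$.
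- By (2) and $\mathbb E\max_iZ_i\le1+\log N$, we have $\sum_t\langle p_t,\hat\ell_t\rangle-\hat L_{T,k}\le\eta\log N$.

Adding the four bounds proves the inequality. For the last claim take $\eta=\sqrt{TN/\log(2N/\delta)}$. If this is at most $2$, or if $N>T$, use $\mathrm{Regret}_T\le T$ instead. ∎

## B Proof of the Semi-Bandit Bound (Corollary 4.3)

Let $b=\hat L_{t+a}-\hat L_t\in[0,a]^N$. Suppose that $v$ is the unique maximizer at $\hat L_t$ under noise $z$. Add $b_i/\eta$ to $z_i$ for each $i$ with $v_i=1$. At $\hat L_{t+a}$, under the new noise, the score of $v$ is unchanged and no other score has increased. So $v$ is still the maximizer.

This translation multiplies the noise density by at least $e^{-ma/\eta}$, and ties have probability zero. Hence the probability of $v$ in round $t+a$ is at least $e^{-ma/\eta}$ times its probability in round $t$. Summing over all $v$ with $v_i=1$ shows that the fading is consistent, with the event $\{V_{t,i}=1\}$ in place of $\{i_t=i\}$.

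Theorem 2.4(a) and inequality (6) concern one coordinate at a time, and their proofs are unchanged. So the pessimism penalty is at most $0$, and the staleness penalty is at most $N+mNT/\eta$.

The proof of (2) applies to the uncentered potential $\mathbb E_Z\max_v\langle v,\eta_tZ-\hat L_t\rangle$, because $Z\ge0$. It bounds the overestimation penalty by $\eta\,\mathbb E\max_v\langle v,Z\rangle$. Finally,

$$\mathbb E\max_v\langle v,Z\rangle\le m\log\frac Nm+\sum_i\mathbb E\Big(Z_i-\log\frac Nm\Big)_+=m\log\frac{eN}m.$$

Adding the three penalties and substituting $\eta$ gives the result. ∎
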